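\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\Track}{Track}

\begin{document}
\title{The Exact Cost of Noisy Aggregation in Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
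\maketitle

\noindent{\bf Abstract.}
We determine how accurately $n$ agents can minimize a strongly convex objective in $K$ rounds when each agent observes only a noisy weighted sum of power-limited messages, and the weights are unknown. For $n$ at most polynomial in $K$, the local minimax mean square error, multiplied by $nK$, converges to
\[
\tr V+\frac{\sigma^2}{P}\bigl(\tr S^{1/2}\bigr)^2\quad\text{if }K/n\to0,\qquad\qquad \tr V\quad\text{if }K/n\to\infty .
\]
Here $V$ is the optimal covariance of centralized stochastic optimization, $P$ is the transmit power and $\sigma^2$ is the noise variance. The matrix $S$ comes from the Poisson equation of the network, driven by the local gradients at the optimum. The lower bound holds for all algorithms, including those that use codes, randomness and agent identifiers. Both limits are attained at every agent by MA-DSGT, a deterministic algorithm for directed doubly stochastic networks whose output is asymptotically normal. Every linear algorithm, variance-reduced aggregation included, has worst-case error $\Omega(1/K)$ however large $n$ is, and so loses a factor of order $n$.

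\noindent\textbf{Key words.} distributed optimization, inexact communication, gradient tracking, local asymptotic minimax risk

\section{Introduction}

Networks that learn from local data usually communicate through noisy channels or quantizers, and a wireless receiver often hears only a superposition of its neighbors \cite{Chen,Michelusi}. We study the problem
\begin{equation}\label{model}
\min_{x\in\R^d} f(x):=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x):=\E\left[F_j(x;\xi_j)\right],
\end{equation}
in such a network. In round $k=1,\dots,K$, agent $i$ draws one sample $\xi_{i,k}$, broadcasts a message $m_{i,k}\in\R^d$ and receives
\begin{equation}\label{channel}
\hat m_{i,k}=\sum_{j=1}^n w_{ij}m_{j,k}+\zeta_{i,k},
\end{equation}
where $\W=[w_{ij}]$ is the weight matrix and $\zeta_{i,k}$ is noise. Amplifying the messages would make the noise irrelevant, so we impose the power constraint
\begin{equation}\label{power}
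\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\E\|m_{i,k}\|^2\le P .
\end{equation}
An \emph{algorithm} is any measurable rule by which agent $i$ computes its messages and its final output $\hat x_i$. The rule may use $n$, $K$, the label $i$, the function $F_i$, private and shared random seeds, and the samples and receptions that the agent has seen so far. The agents are not told $\W$ or the laws of the samples. Deterministic problems are the case $F_i(x;\xi)=f_i(x)$.

The standard noise-robust methods use the network only through (\ref{channel}). For Distributed Gradient Descent (DGD), Srivastava and Nedi\'c \cite{SN} prove almost sure convergence with two timescales, and Reisizadeh et al. \cite{RTM} obtain the rate $\Oh(K^{-1/2})$ for strongly convex objectives. For Distributed Gradient Tracking (DGT), Pu \cite{Pu} stops the accumulation of noise by tracking cumulative gradients. Wang and Ba\c{s}ar \cite{WB} turn this into exact convergence, and Wang et al. \cite{WWC} obtain a rate near $\Oh(K^{-1/3})$ with row stochastic weights. Zhao and Liu \cite{ZL}, whose paper is our starting point, apply Variance-Reduced Aggregation (VRA) to both the decision variable and the tracker. They reach $\Oh(K^{-1})$ with a single timescale, which is the centralized order in $K$, and they name directed networks and uncertainty quantification as open directions.

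A centralized method with the same $nK$ samples does more than achieve the order $K^{-1}$. Its error is asymptotically $\tr V/(nK)$ for an explicit matrix $V$, and this constant is optimal \cite{PJ,DR}. With exact communication, the network is known to drop out of the leading term of distributed stochastic methods \cite{POP}. Much less is known about the limits of noisy communication. Rajagopal and Wainwright \cite{RW} compute the asymptotic covariance of a particular linear consensus recursion. Jha et al. \cite{JMT}, Jha \cite{Jha} and Lee et al. \cite{LBO} prove lower bounds for optimization and estimation with a single server behind a Gaussian channel. Boczkowski et al. \cite{BNFK} show that one agent needs a long time to be heard in a noisy anonymous population. When links are observed separately, codes give exponentially fast consensus over erasure channels \cite{SH}. These results leave open whether a network governed by (\ref{channel}) can be as accurate as the centralized method, and what is lost if it cannot. We answer both questions.
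\begin{itemize}
\item[(i)] We propose Modulo Aggregation based Distributed Stochastic Gradient Tracking (MA-DSGT). On directed doubly stochastic networks, its mean square error at every agent is at most
\[
\frac1{nK}\Bigl(\tr V+\frac{\sigma^2}{P}\bigl(\tr S^{1/2}\bigr)^2+o(1)\Bigr),
\]
with $V$ and $S$ defined in (\ref{VS}). If $K/n\to\infty$, a second mode of the algorithm removes the communication term. Both modes satisfy a central limit theorem.
\item[(ii)] We prove that both constants are locally minimax among all algorithms, the first when $K/n\to0$ and the second when $K/n\to\infty$. The cost of noisy aggregation therefore has a transition where the number of rounds passes the number of agents. To our knowledge, this is the first exact minimax constant for decentralized optimization with noisy aggregation.
\item[(iii)] We prove that under receiver noise, linear algorithms have worst-case error $\Omega(1/K)$ on every network. Thus the rate $K^{-1}$ cannot be improved within the class that contains DGD, DGT and VRA, and a speedup in $n$ requires nonlinear processing.
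\end{itemize}

Section \ref{sec:alg} describes the algorithm. Section \ref{sec:conv} proves the three results, and Section \ref{sec:ex} evaluates the worst case on an explicit family of undirected networks. The lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $e_c$ for the $c$-th unit vector, and $\J=\one\one\tp/n$. A matrix $\m v\in\R^{n\times d}$ has rows $v_i\tp$, and agent $i$ holds $v_i$. We put
\[
\bar v=\frac1n\sum_i v_i,\qquad |\m v|=\max_i\|v_i\|,\qquad \osc(\m v)=\max_{i,j}\|v_i-v_j\| .
\]
Error terms in identities between $n\times d$ matrices are measured in $|\cdot|$. A quantity is \emph{negligible}, written $\negl$, if it is $\Oh(K^{-c})$ for every $c>0$. We write $o_{L^2}(a)$ and $\Oh_{L^2}(a)$ for random vectors whose $L^2$ norms are $o(a)$ and $\Oh(a)$.

\begin{table}[ht]
\centering
\caption{Parameters of Algorithm \ref{alg}. The constants $L$ and $\mu$ are those of Assumption \ref{ass:f}.}\label{tab}
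\begin{tabular}{l|l}
\hline
Symbol & Role\\ \hline
$\ell=\lceil\ln^2K\rceil$ & Number of iterations in each loop.\\
$T=\lceil K^{9/10}\rceil$ & Length of a short block.\\
$N=2\lfloor (K-K^{19/20})/2\rfloor$ & Total length of the long transmission.\\
$\beta=K^{-2/5}$ & Factor by which the modulus shrinks.\\
$\rho=K^{-1/3}$ & Scale of the correction terms.\\
$\delta=(n/K)^{1/4}$ & Lattice spacing (lattice mode only).\\
$\Pi$ & Row-wise projection onto $\mathcal B=\{x:\|x\|\le L/\mu+1\}$.\\ \hline
\end{tabular}
\end{table}

\section{MA-DSGT Algorithm}\label{sec:alg}

Algorithm \ref{alg} uses the parameters in Table \ref{tab} and three subroutines. Row $i$ of $\m G(\m x)$ is the mean of $\nabla F_i(x_i;\xi)$ over $T$ fresh samples. Row $i$ of $\m G(\m x,\m x')$ is the mean of $\nabla F_i(x_i;\xi)-\nabla F_i(x_i';\xi)$ over $T$ fresh samples. Agents broadcast zero whenever no message is specified. The sawtooth functions
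\[
\phi_0(u)=u-\lfloor u+1/2\rfloor,\qquad \phi_1(u)=\phi_0(u+1/2)
\]
act on vectors coordinatewise. For each real $u$, at least one of $|\phi_0(u)|$ and $|\phi_1(u)|$ is at most $1/4$.

\medskip\noindent
\textbf{Subroutine} $\Mix(\m v,r)$. For $b=0,1$, each agent $j$ broadcasts $\ell^{-1}\phi_b(v_j/(8r))$ for $T$ rounds, and agent $i$ lets $z_i^b$ be $\ell$ times its mean reception. In each coordinate $c$, agent $i$ picks the smallest $b$ with $|\phi_b(v_{ic}/(8r))|\le1/4$ and returns
\[
v_{ic}+8r\left(z^b_{ic}-\phi_b(v_{ic}/(8r))\right).
\]

\noindent
\textbf{Subroutine} $\Avg(\m v,r)$. For $t=0,\dots,\ell-1$, repeat $\m v\leftarrow\Mix(\m v,r\beta^t)$ a total of $\ell$ times. Return $\m v$.

\medskip\noindent
\textbf{Subroutine} $\Track(\m v,N')$. It uses the matrices $\hat H_i$ from Step 2 of Algorithm \ref{alg}.
\begin{itemize}
\item[(a)] Set $\m u=\m v-\Avg(\m v,\ell)$ and $\m s=\m 0$. Repeat $\m s\leftarrow\Mix(\m s,\ell^2)+\m u$ a total of $\ell$ times.
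\item[(b)] Apply $\Avg(\cdot,\ell^3)$ column by column to the matrices $s_js_j\tp$. Agent $i$ symmetrizes its result to get $\hat C_i$. With $P'=P(1-1/\ell)$, it sets
\begin{equation}\label{gain}
\hat S_i=\hat H_i^{-1}\hat C_i\hat H_i^{-1}+\ell^{-1}\I,\qquad B_i=\bigl(\tr\hat S_i^{1/2}/P'\bigr)^{1/2}\hat S_i^{1/4},\qquad D_i=\hat H_iB_i .
\end{equation}
If $\hat H_i$ or $\hat S_i$ is not positive definite, it sets $D_i=\I$ instead.
\item[(c)] Each agent $j$ broadcasts $D_j^{-1}s_j$, projected onto the ball of radius $K$, for $N'$ rounds. Agent $i$ lets $z_i$ be $D_i$ times its mean reception.
\item[(d)] Return $\Avg(\m v+\m z-\m s,\rho)$.
\end{itemize}

\begin{algorithm}[ht]
\caption{\underline Modulo \underline Aggregation based \underline Distributed \underline Stochastic \underline Gradient \underline Tracking}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K$, $P$, $L$, $\mu$, and in the lattice mode also $n$.
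\STATE Set $\m x=\m 0$. Repeat $\m x\leftarrow\Pi\Avg(\m x-\m G(\m x)/L,\ \ell)$ a total of $\ell$ times. Set $\m a=\m x$.
\STATE For $c=1,\dots,d$, compute $\Avg(\ell\,\m G(\m a+\one e_c\tp/\ell,\m a),\ \ell)$. Agent $i$ takes its $d$ results as the columns of a matrix and symmetrizes it to get $\hat H_i$.
\STATE Set $\m g=\m G(\m a)$. In the \emph{analog mode}, set $\m y^0=\Track(\m g,N)$. In the \emph{lattice mode}, round the entries of $\m g$ to $\delta\mathbb Z$ to get $\m q$, round the entries of $\Track(\m q,N/2)$ to $(\delta/n)\mathbb Z$ to get $\hat{\m q}$, and set
\[
\m y^0=\hat{\m q}+\delta\Track\left((\m g-\m q)/\delta,\ N/2\right).
\]
\STATE Let $g_i'$ be the mean of $\nabla F_i(a_i;\xi_{i,k})$ over the $N$ rounds spent in part (c) of $\Track$. Set $\m y=\m y^0+\Avg(\m g'-\m g,\rho)$.
\STATE Repeat $\m x\leftarrow\Pi\Avg(\m x-(\m y+\m G(\m x,\m a))/L,\ \rho)$ a total of $\ell$ times. Output $\hat x_i=x_i$.
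\end{algorithmic}
\end{algorithm}

\textbf{Step 1} finds an anchor near the solution, and \textbf{Step 2} estimates the Hessian there. \textbf{Step 3} averages a rough anchor gradient and takes almost all the rounds. \textbf{Step 4} corrects it with the samples collected in the meantime. \textbf{Step 5} only has to average small gradient differences, so its errors are of lower order. All operations other than part (c) of $\Track$ take $\Oh(\ell^3T)=o(K^{19/20})$ rounds in total. Hence the algorithm fits into $K$ rounds when $K$ is large.

Several ingredients have antecedents. The variable $\m s$ is the cumulative tracker of \cite{Pu}, and $\m v+\m z-\m s$ is its increment as formed in \cite{ZL}. Modulo transmission is used for quantization by Lu and De Sa \cite{Moniqua}. Here two staggered sawtooth signals let each receiver unwrap a weighted sum on its own, with no agreed reference point. The fourth root in (\ref{gain}) is the classical power allocation of linear vector coding \cite{LP}. Decoding a sum of lattice points follows Nazer and Gastpar \cite{NG}, and the anchor structure follows streaming SVRG \cite{FGKS}.

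\section{Convergence Analysis}\label{sec:conv}

We state the assumptions and the estimates for the individual steps first, and then prove the upper and lower bounds.

\begin{ass}[\textbf{objective function}]\label{ass:f}
The function $f$ is $\mu$-strongly convex. The samples of a round are independent of each other and of the past. Each $F_i(\cdot;\xi)$ is twice differentiable and, for all $x,y$,
\[
\|\nabla F_i(0;\xi)\|\le L_i(\xi),\quad \|\nabla^2F_i(x;\xi)\|_2\le L_i(\xi),\quad \|\nabla^2F_i(x;\xi)-\nabla^2F_i(y;\xi)\|_2\le L_i(\xi)\|x-y\| .
\]
For every $p\ge1$ there is a constant $\bar L_p$ with $\E[L_i(\xi_i)^p]\le\bar L_p^p$ for all $i$. We write $L=\bar L_1$.
\end{ass}
The local functions need not be convex. The minimizer $x^*$ satisfies $\|x^*\|\le L/\mu$.

\begin{ass}[\textbf{networks}]\label{ass:w}
The matrix $\W$ is nonnegative and doubly stochastic, and $\|\W-\J\|_2\le1-\eta$ for some $\eta\in(0,1]$.
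\end{ass}
Symmetry is not required. Multiplication by $\W$ increases neither $|\cdot|$ nor $\osc$, and
\begin{equation}\label{mixing}
|(\W^t-\J)\m v|\le\sqrt n\,(1-\eta)^t\osc(\m v).
\end{equation}

\begin{ass}[\textbf{information-sharing noise}]\label{ass:n}
Let $\mathcal F_k$ be the history up to and including the choice of the messages of round $k$, and let $\boldsymbol\zeta_k\in\R^{n\times d}$ be the noise of that round. Then $\E[\boldsymbol\zeta_k|\mathcal F_k]=\m 0$. For every $p\ge2$ there is a constant $\sigma_p$ such that
\[
\E\left[|\langle\m U,\boldsymbol\zeta_k\rangle|^p\,\big|\,\mathcal F_k\right]\le\sigma_p^p\|\m U\|^p\quad\text{for all }\m U\in\R^{n\times d}.
\]
We write $\sigma=\sigma_2$.
\end{ass}
This holds for \emph{white noise}, by which we mean independent $\zeta_{i,k}\sim\mathcal N(0,\sigma^2\I)$ with $\sigma>0$. It also holds for the transmitter noise $\zeta_{i,k}=\sum_{j\ne i}w_{ij}\zeta'_{j,k}$ of \cite{ZL}, provided the $\zeta'_{j,k}$ are conditionally independent and centered, with bounded moments of all orders. Gaussian channels and probabilistic quantizers are examples.

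Define $\mathcal H=\sum_{t\ge0}(\W^t-\J)$. It satisfies $\|\mathcal H\|_2\le1/\eta$ and $(\I-\W)\mathcal H=\mathcal H(\I-\W)=\I-\J$. Let $g_i^*=\nabla f_i(x^*)$. Then $\m h=\mathcal H\m g^*$ solves the Poisson equation
\[
(\I-\W)\m h=\m g^*,\qquad \bar h=0 .
\]
With $H=\nabla^2f(x^*)$ and $\Sigma=\frac1n\sum_i\mathrm{Cov}(\nabla F_i(x^*;\xi_i))$, put
\begin{equation}\label{VS}
V=H^{-1}\Sigma H^{-1},\qquad S=H^{-1}\Bigl(\frac1n\sum_{i=1}^nh_ih_i\tp\Bigr)H^{-1},\qquad B=\bigl(\tr S^{1/2}/P\bigr)^{1/2}S^{1/4}.
\end{equation}
We write $S(\m v)$ and $B(\m v)$ for the same matrices with $\mathcal H\m v$ in place of $\m h$.

Fix $d$, $P$, an exponent $q$ and the constants in the assumptions. Until the end of Section \ref{sec:up}, the three assumptions are in force and $K$ is sufficiently large. All estimates are uniform over agents and over instances with $n\le K^q$. Put $\tau=(nK)^{-1/2}$ and $\kappa=K^{1/100}$. For every fixed $c>0$,
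\begin{equation}\label{scales}
\ell^c\kappa/\sqrt T=o(\beta),\qquad \ell^c\beta=o(\rho),\qquad \rho\beta/\sqrt n=o(\tau),\qquad \exp(-c\ell)=\negl .
\end{equation}

Each block average formed by the algorithm has an error matrix $\boldsymbol\omega\in\R^{n\times d}$ of one of three kinds:
\begin{itemize}
\item the time average of the channel noise, where in $\Mix$ each entry is averaged over the block selected for it;
\item the sampling error of $\m G(\m x)$ or of $\m g'$;
\item the sampling error of $\m G(\m x,\m x')$ divided by $|\m x-\m x'|$, with $0/0=0$.
\end{itemize}
Let $\mathcal E$ be the event that every such matrix, with block length $t$, satisfies
\begin{equation}\label{good}
|\boldsymbol\omega|\le\kappa/\sqrt t,\qquad\|\bar\omega\|\le\kappa/\sqrt{nt}.
\end{equation}

\begin{prop}\label{prop}
The probability $\mathbb P(\mathcal E^c)$ is negligible.
\end{prop}
\begin{proof}
The selections in $\Mix$ and the points at which gradients are evaluated are fixed before the corresponding blocks begin. For errors of the second kind, these points lie in $\mathcal B$. Hence each coordinate of $\omega_i$ and of $\bar\omega$ is a sum of martingale differences. By Assumptions \ref{ass:f} and \ref{ass:n} and Lemma \ref{lem:burk} in Appendix B, $\sqrt t\,\omega_i$ and $\sqrt{nt}\,\bar\omega$ have bounded $p$-th moments for every $p$. There are $\Oh(\ell^3)$ blocks. Markov's inequality gives $\mathbb P(\mathcal E^c)=\Oh(n\ell^3\kappa^{-p})$ for every $p$.
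\end{proof}

The next four lemmas are deterministic statements on $\mathcal E$. Their proofs are in Appendix A.

\begin{lem}[\textbf{averaging error}]\label{lem:avg}
On $\mathcal E$, the following holds for every call of $\Mix$ and $\Avg$.
\begin{itemize}
\item[(i)] If $\osc(\m v)<2r$, then $\Mix(\m v,r)=\W\m v+8r\ell\boldsymbol\omega$, where $\boldsymbol\omega$ satisfies (\ref{good}) with $t=T$.
\item[(ii)] If $\osc(\m v)\le r$, then $\m u=\Avg(\m v,r)$ satisfies $\osc(\m u)\le r\beta^\ell$ and $\max_i\|u_i-\bar v\|\le r\beta/\sqrt n$.
\end{itemize}
\end{lem}

\begin{lem}[\textbf{anchor error}]\label{lem:anchor}
On $\mathcal E$, $a_i=x^*+\Oh(\ell\beta)$ and $\hat H_i=H+\Oh(1/\ell)$. Moreover, $\osc(\m a)$ and $\hat H_i-\hat H_1$ are negligible.
\end{lem}

\begin{lem}[\textbf{gradient tracking error}]\label{lem:track}
Consider a call $\Track(\m v,N')$ with $|\m v|=\Oh(1)$. Let $\bar\omega$ be the mean of the noise over all agents and over the rounds of part (c). On $\mathcal E$,
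\begin{itemize}
\item[(i)] $D_1=HB(\m v)+o(1)$, and in particular $D_1=\Oh(1)$;
\item[(ii)] $\frac1n\sum_j\|D_j^{-1}s_j\|^2\le P'+\negl$;
\item[(iii)] every row of the output equals $\bar v+D_1\bar\omega+\Oh(\rho\beta/\sqrt n)$.
\end{itemize}
\end{lem}

\begin{lem}[\textbf{optimality gap}]\label{lem:opt}
Let $e=\bar y-\frac1n\sum_j\nabla f_j(a_j)$. On $\mathcal E$, if $|\m y|=\Oh(\ell\beta)$, then
\[
\hat x_i-x^*=-H^{-1}e+\Oh\left(\|e\|^2+\rho\beta/\sqrt n\right).
\]
\end{lem}

\subsection{Mean Square Error and Asymptotic Normality}\label{sec:up}

Define the two noise averages
\[
X_K=\frac1{nK}\sum_{j,k}H^{-1}\nabla F_j(x^*;\xi_{j,k}),\qquad Y_K=\frac1{nK}\sum_{j,k}B\zeta_{j,k}.
\]

\begin{thm}\label{thm:up}
Suppose Assumptions \ref{ass:f}--\ref{ass:n} hold and $n\le K^q$. For the lattice mode, suppose also that $n\le K$. For large $K$, MA-DSGT satisfies $\frac1n\sum_i\E\|m_{i,k}\|^2\le P$ in every round. As $K\to\infty$, uniformly over instances and agents,
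\begin{itemize}
\item[(i)] in the analog mode, $\hat x_i-x^*=-X_K-Y_K+o_{L^2}(\tau)$, and
\[
nK\,\E\|\hat x_i-x^*\|^2\le\tr V+\frac{\sigma^2}{P}\bigl(\tr S^{1/2}\bigr)^2+o(1);
\]
\item[(ii)] in the lattice mode, $\hat x_i-x^*=-X_K+\Oh_{L^2}(\delta\tau)+o_{L^2}(\tau)$, and
\[
nK\,\E\|\hat x_i-x^*\|^2=\tr V+\Oh\bigl((n/K)^{1/4}\bigr)+o(1).
\]
\end{itemize}
Consider a sequence of instances along which $V\to V_\infty$ and $B\to B_\infty$. In the analog mode with white noise, $\sqrt{nK}(\hat x_i-x^*)$ converges in law to $\mathcal N(0,V_\infty+\sigma^2B_\infty^2)$. In the lattice mode with $K/n\to\infty$, it converges in law to $\mathcal N(0,V_\infty)$.
\end{thm}

\begin{proof}
On $\mathcal E$, Lemma \ref{lem:anchor} gives $\m g=\m g^*+\Oh(\ell\beta)$. So $\m g$, $\m q$ and $(\m g-\m q)/\delta$ are all $\Oh(1)$, and Lemma \ref{lem:track} applies to every call of $\Track$.

\textbf{Power.} A message in $\Mix$ has squared norm at most $d/(4\ell^2)$. In part (c) of $\Track$, the expected power is at most $P'+\negl+K^2\,\mathbb P(\mathcal E^c)$. Both bounds are below $P$ for large $K$.

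\textbf{Communication error.} Put $e^{\rm com}=\bar y^0-\bar g$. In the analog mode, $S(\m g)=S+o(1)$, and hence $B(\m g)=B+o(1)$. Lemma \ref{lem:track} and the bound $\bar\omega=\Oh_{L^2}(\tau)$ give
\begin{equation}\label{com1}
H^{-1}e^{\rm com}1_{\mathcal E}=B\bar\omega\,1_{\mathcal E}+o_{L^2}(\tau).
\end{equation}

In the lattice mode, the entries of $\bar q$ lie in $(\delta/n)\mathbb Z$. Suppose that such a number is observed with error $u$ and then rounded. The remaining error is zero if $|u|<\delta/(2n)$, and it is always at most $2|u|$. It is therefore at most $4nu^2/\delta$. By Lemma \ref{lem:track}, on $\mathcal E$ all entries have $|u|=\Oh(\|\bar\omega\|+\tau)$. Also $\E\|\bar\omega\|^4=\Oh(\tau^4)$. So on $\mathcal E$ the error of $\hat{\m q}$ has $L^2$ norm $\Oh(n\tau^2/\delta)$, which is $\Oh(\delta\tau)$ because $n\tau=\delta^2$. The second call of $\Track$ has error $\Oh_{L^2}(\tau)$ on $\mathcal E$ and is multiplied by $\delta$. Thus
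\begin{equation}\label{com2}
e^{\rm com}1_{\mathcal E}=\Oh_{L^2}(\delta\tau).
\end{equation}
In both modes, (\ref{good}) also gives $y_i^0=\bar g+\Oh(\kappa\tau)$ on $\mathcal E$.

\textbf{Sampling error.} Put $e^{\rm sam}=\bar g'-\frac1n\sum_j\nabla f_j(a_j)$. Given $\m a$, this is the mean of $nN$ independent centered vectors. Replacing each $a_j$ by $x^*$ in these vectors changes the mean by a term with second moment
\[
\Oh\Bigl(\frac1{nN}\E\max_j\|a_j-x^*\|^2\Bigr)=o(\tau^2).
\]
Since $N/K\to1$, passing from an average over $N$ rounds to an average over all $K$ rounds costs $o_{L^2}(\tau)$. Using $\sum_jg_j^*=0$, we get
\begin{equation}\label{sam}
H^{-1}e^{\rm sam}=X_K+o_{L^2}(\tau).
\end{equation}
For the same reason, $B\bar\omega=Y_K+o_{L^2}(\tau)$ in the analog mode.

\textbf{Output.} On $\mathcal E$ we have $|\m g'-\m g|=\Oh(\beta)$, so Lemma \ref{lem:avg} applies in Step 4. Since $\bar g=\Oh(\ell\beta)$, it gives
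\[
|\m y|=\Oh(\ell\beta),\qquad e=e^{\rm com}+e^{\rm sam}+o(\tau)=\Oh(\kappa\tau).
\]
Lemma \ref{lem:opt} then yields $\hat x_i-x^*=-H^{-1}(e^{\rm com}+e^{\rm sam})+o(\tau)$ on $\mathcal E$. The event $\mathcal E^c$ contributes a negligible amount in $L^2$, because $\hat x_i\in\mathcal B$ and $X_K,Y_K$ have bounded fourth moments. Both expansions now follow from (\ref{com1})--(\ref{sam}).

The summands of $X_K$ and $Y_K$, grouped by round and taken in time order, form one martingale difference sequence. Hence $X_K$ and $Y_K$ are uncorrelated. We have $\E\|X_K\|^2=\tau^2\tr V$. Applying Assumption \ref{ass:n} to $\m U=\one(Be_c)\tp/n$ for each $c$ gives
\[
\E\|Y_K\|^2\le\tau^2\sigma^2\tr B^2=\tau^2\sigma^2(\tr S^{1/2})^2/P .
\]
This proves the mean square bounds. After division by $\tau$, each martingale difference has fourth moment $\Oh(K^{-2})$. The conditional covariances sum to $V$ for $X_K$, and to $\sigma^2B^2$ for $Y_K$ under white noise. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives the limit laws.
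\end{proof}

Part (ii) covers a fixed network as $K\to\infty$, which is the regime of \cite{ZL}. There it replaces the order $K^{-1}$ by the optimal centralized covariance, and it allows directed networks. Part (i) gives every agent a linear speedup even when $K$ is an arbitrarily small power of $n$. The price is that Assumptions \ref{ass:f} and \ref{ass:n} ask for Lipschitz Hessians and for moments of all orders, which \cite{ZL} does not.

\subsection{The Local Minimax Risk}

An algorithm can be tailored to one instance, so optimality at an instance is measured over a small neighborhood of it \cite{DR}. A \emph{template} is an instance with $M$ agents, now called types, that satisfies Assumptions \ref{ass:f} and \ref{ass:w}. Let $\W^0$ be its weight matrix, and let $F_a$ and $\mathsf P_a$ be the function and the sample law of type $a$. In this subsection $x^*,H,V,S,\m g^*,\m h$ and $\mathcal H$ refer to the template.

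For $n$ a multiple of $M$ and $\varepsilon\in(0,1)$, let $\mathcal U_n(\varepsilon)$ consist of the following instances with white noise. Each agent $i$ has a type $a(i)$. There are $n_a=n\alpha_a$ agents of type $a$, and they have the function $F_a$ and a sample law $\mathsf P_a'$. The weights are
\[
w_{ij}=Q_{a(i)a(j)}/n_{a(j)},
\]
where $Q$ is a row stochastic matrix with $\alpha\tp Q=\alpha\tp$. This makes $\W$ doubly stochastic. We require
\[
\|Q-\W^0\|\le\varepsilon,\qquad|M\alpha_a-1|\le\varepsilon,\qquad|d\mathsf P_a'/d\mathsf P_a-1|\le\varepsilon .
\]
Define
\[
\mathcal R_{n,K}(\varepsilon)=\inf\ \sup_{\mathcal I\in\mathcal U_n(\varepsilon)}\ \frac1n\sum_{i=1}^n\E\|\hat x_i-x^*(\mathcal I)\|^2,
\]
where the infimum is over all algorithms that satisfy (\ref{power}) on $\mathcal U_n(\varepsilon)$. These algorithms may depend on the template.

\begin{thm}\label{thm:low}
Fix a template. Let $K\to\infty$, with $n\le K^q$ a multiple of $M$. Then $\lim_{\varepsilon\downarrow0}\liminf nK\mathcal R_{n,K}(\varepsilon)$ and $\lim_{\varepsilon\downarrow0}\limsup nK\mathcal R_{n,K}(\varepsilon)$ are both equal to
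\begin{itemize}
\item[(i)] $\tr V+\dfrac{\sigma^2}{P}\bigl(\tr S^{1/2}\bigr)^2$ if $K/n\to0$;
\item[(ii)] $\tr V$ if $K/n\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Upper bounds.} In $\mathcal U_n(\varepsilon)$, the matrix $\W$ acts as $Q$ on vectors that are constant on types, and it annihilates their orthogonal complement. Hence
\[
\|\W-\J\|_2=\|\diag(\alpha)^{1/2}(Q-\one\alpha\tp)\diag(\alpha)^{-1/2}\|_2,
\]
and the Poisson solution is obtained by applying $\sum_t(Q^t-\one\alpha\tp)$ to the gradients of the types. The Hessian of the objective differs from that of the template by $\Oh(\varepsilon)$ everywhere, and so does its gradient on bounded sets. For small $\varepsilon$, Assumptions \ref{ass:f} and \ref{ass:w} therefore hold with constants independent of $n$. As $\varepsilon\to0$, the matrices in (\ref{VS}) converge uniformly to those of the template. Theorem \ref{thm:up} gives both upper bounds.

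\textbf{Lower bound in Part (i).} We may assume that $\W^0$ has positive entries. Otherwise replace it by $(1-t)\W^0+t\one\one\tp/M$. For small $t$, the $\varepsilon/2$-neighborhood of the new template lies in $\mathcal U_n(\varepsilon)$, and $S$ is continuous in $t$. Fix $\varepsilon$ and any sequence of algorithms satisfying (\ref{power}).

\emph{A least favorable family.} Fix $\lambda\ge0$, $\Lambda>0$, and bounded $\R^d$-valued functions $\psi_a$ with mean zero under $\mathsf P_a$. Let $u_a=-H^{-1}h_a$ and $\gamma_a=(S^{1/2})^\dagger u_a$, where $\dagger$ denotes the pseudoinverse. Then
\begin{equation}\label{gam}
\sum_a\gamma_a=0,\qquad\frac1M\sum_a\gamma_a\gamma_a\tp\preceq\I,\qquad\frac1M\sum_au_a\gamma_a\tp=S^{1/2}.
\end{equation}
For $\theta\in\Theta=[-\Lambda,\Lambda]^d$, put
\[
\nu_a(\theta)=\frac{\lambda\tau}M\langle\gamma_a,\theta\rangle,\qquad\tilde\alpha\tp=\frac{\one\tp}M+\nu\tp\mathcal H,\qquad d\mathsf P_a'=(1+\tau\langle\psi_a,\theta\rangle)\,d\mathsf P_a .
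\]
Then $\tilde\alpha\tp\one=1$ and $\tilde\alpha\tp(\I-\W^0)=\nu\tp$. Choose integers $n_a$, measurably in $\theta$, with sum $n$ and $|n_a-n\tilde\alpha_a|<1$. With $\alpha_a=n_a/n$, set
\begin{equation}\label{Q}
Q=\W^0+\one\alpha\tp(\I-\W^0)=\W^0+\one\nu(\theta)\tp+\Oh(1/n).
\end{equation}
This matrix satisfies $Q\one=\one$ and $\alpha\tp Q=\alpha\tp$. For large $K$ it is positive, and the instance belongs to $\mathcal U_n(\varepsilon)$ for every assignment of types to labels with these counts. All estimates below are uniform in $\theta$.

We have $\sum_a\tilde\alpha_ag_a^*=\sum_a\nu_ah_a$, and $1/n=o(\tau)$ because $K/n\to0$. So the gradient of the perturbed objective at $x^*$ is
\[
\sum_a\nu_ah_a+\frac\tau M\sum_a\E_{\mathsf P_a}\bigl[\nabla F_a(x^*;\xi)\psi_a(\xi)\tp\bigr]\theta+o(\tau).
\]
By strong convexity, Taylor's formula and (\ref{gam}), its minimizer is
\begin{equation}\label{shift}
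x^*_\theta=x^*+\tau\Gamma\theta+o(\tau),\qquad\Gamma=\lambda S^{1/2}-\frac1M\sum_aH^{-1}\E_{\mathsf P_a}\bigl[\nabla F_a(x^*;\xi)\psi_a(\xi)\tp\bigr].
\end{equation}

\emph{Removing the agents whose number depends on $\theta$.} Let $n_0=\min_{a,\theta}n_a$. Then $n_a-n_0=\Oh(n\tau+1)=\Oh(\sqrt{n/K})$ and $Mn_0/n\to1$. Create positions $(a,t)$ with $1\le t\le n_a$, and assign the $n$ labels to them uniformly at random. Call the positions with $t\le n_0$ the \emph{core}. The \emph{transcript} consists of the shared seed and the labels, private seeds, samples and receptions at the core positions. It determines the messages and outputs of the core. Let $\mathbb P_\theta$ be its law.

Let $\bar m_{b,k}$ be the mean message of type $b$ in round $k$, and let $c_{b,k}$ be the mean over the core positions of that type. A core agent of type $a$ receives $\sum_bQ_{ab}\bar m_{b,k}$ plus white noise. Let $\mathbb Q_\theta$ be the law of the transcript when it receives instead
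\begin{equation}\label{aux}
\sum_b\bigl(w^0_{ab}+\nu_b(\theta)\bigr)c_{b,k}
\end{equation}
plus white noise. This second system involves only the core, and it depends smoothly on $\theta$.

Because the labels are random, the messages of one type are exchangeable in the real system. Put $P_k=\frac1n\sum_j\E\|m_{j,k}\|^2$, so that $\sum_kP_k\le KP$. The variance formula for sampling without replacement gives
\[
\E\|\bar m_{b,k}-c_{b,k}\|^2\le\frac{n_b-n_0}{n_0(n_b-1)}\cdot\frac1{n_b}\sum_{j\text{ of type }b}\E\|m_{j,k}\|^2=\Oh\bigl(n^{-2}\sqrt{n/K}\bigr)P_k ,
\]
where the sum runs over positions. By (\ref{Q}), the same order bounds the mean square difference between $\sum_bQ_{ab}\bar m_{b,k}$ and (\ref{aux}).

Now apply the chain rule for relative entropy. Labels, seeds and samples have the same conditional laws in both systems. Given the past of the transcript, the core receptions of a round are Gaussian under $\mathbb Q_\theta$. Under $\mathbb P_\theta$ they are a mixture of Gaussians with the same covariance. By convexity of relative entropy,
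\begin{equation}\label{KL}
\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_\theta)\le\frac n{2\sigma^2}\sum_{k=1}^K\Oh\bigl(n^{-2}\sqrt{n/K}\bigr)P_k=\Oh\bigl(\sqrt{K/n}\bigr).
\end{equation}
By Pinsker's inequality, $\mathbb P_\theta$ and $\mathbb Q_\theta$ are at total variation distance $o(1)$.

\emph{Transferring the power constraint.} The constraint (\ref{power}) is known only for the real system, so we truncate. Put $Z_k=\frac1{MK}\sum_b\|c_{b,k}\|^2$. By Jensen's inequality,
\[
\E_{\mathbb P_\theta}\sum_kZ_k\le\frac{nP}{Mn_0}=P+o(1).
\]
Fix $A>0$ and let $\chi_k=1\{Z_1+\dots+Z_k\le A\}$. Define $\mathbb Q'_\theta$ as $\mathbb Q_\theta$, but with $\chi_k\nu_b(\theta)$ in place of $\nu_b(\theta)$ in (\ref{aux}).

The last two systems can be coupled so that they agree until the reception in the first round with $\chi_k=0$. So $\sum_k\chi_kZ_k$ has the same law in both, and it is bounded by $A$. With (\ref{KL}) and Markov's inequality, this gives
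\begin{equation}\label{trunc}
\E_{\mathbb Q'_\theta}\sum_k\chi_kZ_k\le P+o(1),\qquad\mathrm{TV}(\mathbb P_\theta,\mathbb Q'_\theta)\le P/A+o(1).
\end{equation}

\emph{Fisher information.} The score of $\mathbb Q'_\theta$ is
\[
\tau\sum_k\sum_{i\in\rm core}\frac{\psi_{a(i)}(\xi_{i,k})}{1+\tau\langle\psi_{a(i)}(\xi_{i,k}),\theta\rangle}
+\frac{\lambda\tau}{\sigma^2}\sum_k\chi_k\Bigl(\frac1M\sum_b\gamma_bc_{b,k}\tp\Bigr)\sum_{i\in\rm core}\zeta_{i,k}.
\]
This is a sum of martingale differences. By (\ref{gam}), $\|\frac1M\sum_b\gamma_bc_{b,k}\tp\|^2\le KZ_k$. By (\ref{trunc}), the second moment of the score is therefore at most
\[
\Psi+\lambda^2P/\sigma^2+o(1),\qquad\Psi:=\frac1M\sum_a\E_{\mathsf P_a}\|\psi_a\|^2 .
\]

\emph{The risk bound.} Let $\tilde x$ be the mean output of the core. Let $Y$ be the projection of $(\tilde x-x^*)/\tau$ onto the compact convex set $\Gamma\Theta$. By (\ref{shift}) and Jensen's inequality,
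\[
\|Y-\Gamma\theta\|\le\frac{\|\tilde x-x_\theta^*\|}\tau+o(1),\qquad\|\tilde x-x^*_\theta\|^2\le\frac1{Mn_0}\sum_{i=1}^n\|\hat x_i-x_\theta^*\|^2 .
\]
Apply Lemma \ref{lem:vt} in Appendix B to $\mathbb Q'_\theta$. The loss $\|Y-\Gamma\theta\|^2$ is at most $4d\Lambda^2\|\Gamma\|_2^2$, so (\ref{trunc}) transfers the result to $\mathbb P_\theta$:
\[
\liminf nK\mathcal R_{n,K}(\varepsilon)\ge\frac{(\tr\Gamma)^2}{\Psi+\lambda^2P/\sigma^2+d\pi^2/\Lambda^2}-\frac{4d\Lambda^2\|\Gamma\|_2^2P}A .
\]
Let $A\to\infty$. Next let $\psi_a$ tend in $L^2(\mathsf P_a)$ to $-H^{-1}(\nabla F_a(x^*;\cdot)-g_a^*)$, so that $\Gamma\to V+\lambda S^{1/2}$ and $\Psi\to\tr V$. Finally let $\Lambda\to\infty$. If $V=S=0$ there is nothing to prove. Otherwise the choice $\lambda=\sigma^2\tr S^{1/2}/P$ gives the lower bound
\[
\frac{(\tr V+\lambda\tr S^{1/2})^2}{\tr V+\lambda^2P/\sigma^2}=\tr V+\frac{\sigma^2}P\bigl(\tr S^{1/2}\bigr)^2 .
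\]

\textbf{Lower bound in Part (ii).} Take $\lambda=0$. Then $n_a=n/M$ and $Q=\W^0$ exactly, so (\ref{shift}) holds without any condition on $K/n$. Every agent is in the core, and $\mathbb P_\theta=\mathbb Q'_\theta$. The last two steps give the bound $\tr V$.
\end{proof}

The proof explains the communication term. When $K\ll n$, the network cannot count how many agents hold each objective. It can only infer the proportions from noisy aggregates, and the most informative message for this purpose is a linear image of $h_i$. With exact communication at the optimum, the cumulative tracker $\m s\leftarrow\W\m s+\m g^*$ converges to $\m h$ from $\m s=\m 0$. Thus the variable that \cite{Pu,ZL} use for robustness is also an optimal thing to transmit.

Knowledge of $w_{ii}$ does not lower the bound in Part (i). Indeed, set $w_{ii}=0$ and give weight $Q_{aa}/(n_a-1)$ to every other agent of the same type. The reception changes by $Q_{aa}(\bar m_{a,k}-m_{i,k})/(n_a-1)$, which adds only $\Oh(K/n)$ to (\ref{KL}).

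\subsection{Linear Algorithms Have No Speedup}

Take $d=1$ and the deterministic objectives $f_i(x)=\frac12(x-\vartheta_i)^2$, so that $x^*=\bar\vartheta$. Call an algorithm \emph{linear} if the messages and the output of agent $i$ are affine functions of $\vartheta_i$ and its past receptions. The coefficients are deterministic and may depend on $i$, $k$ and $\W$. With prescribed stepsizes, DGD, DGT and the algorithms of \cite{ZL} are linear on these problems. An iteration that sends two vectors counts as two rounds.

\begin{thm}\label{thm:lin}
Let $n$ be even, let $\W$ be nonnegative and doubly stochastic, and let the noise be white. If a linear algorithm satisfies (\ref{power}) for all $\vartheta\in[-1,1]^n$, then
\[
\sup_{\vartheta\in[-1,1]^n}\frac1n\sum_{i=1}^n\E(\hat x_i-\bar\vartheta)^2\ge\frac{\sigma^2}{8(\sigma^2+4PK)} .
\]
\end{thm}

\begin{proof}
Averaging over $\vartheta$ and $-\vartheta$ shows that deleting all constant terms increases neither the worst-case power nor the worst-case risk. So assume there are none. Let $\vartheta_i=0$ on a set $\mathcal Z$ of $n/2$ agents, and $\vartheta_i=1$ elsewhere. Let $m^0_{j,k}$ and $x_j^0$ be the messages and outputs of the noiseless run. They are the means of the noisy ones, so $\sum_{j,k}(m^0_{j,k})^2\le nKP$. Also $\hat x_i=x_i^0+\langle u_i,\zeta\rangle$ for a deterministic $u_i$, where $\zeta\in\R^{nK}$ collects all the noise.

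Fix $i\in\mathcal Z$ and consider the particular noise values
\[
\zeta_{i,k}=-\sum_{j\ne i}w_{ij}m^0_{j,k},\qquad\zeta_{j,k}=w_{ji}m^0_{i,k}\quad(j\ne i).
\]
By induction on $k$, agent $i$ then sends and receives only zeros, while all other agents behave as in the noiseless run. Hence $\hat x_i=0$. If $E_i$ is the squared norm of this noise vector, it follows that $(x_i^0)^2\le\|u_i\|^2E_i$. Therefore
\[
\E(\hat x_i-\bar\vartheta)^2=(x_i^0-1/2)^2+\sigma^2\|u_i\|^2\ge\frac{\sigma^2}{4(\sigma^2+E_i)} .
\]
The off-diagonal part of $\W$ has spectral norm at most one, so $\sum_{i\in\mathcal Z}E_i\le2nKP$. The mean of $E_i$ over $\mathcal Z$ is thus at most $4KP$. Jensen's inequality over $\mathcal Z$ gives the claim.
\end{proof}

For any fixed $c>0$, MA-DSGT reaches error $\Oh(n^{-1-c})$ on these problems in $\lceil n^c\rceil$ rounds. By Theorem \ref{thm:lin}, a linear algorithm with the same power needs $\Omega(n^{1+c})$ rounds.

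\section{An Explicit Example}\label{sec:ex}

Let $G^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$ be the heterogeneity at the optimum. We have $(\tr S^{1/2})^2\le d\tr S$ and $\|\mathcal H\|_2\le1/\eta$. Hence
\begin{equation}\label{worst}
\tr V+\frac{\sigma^2}P\bigl(\tr S^{1/2}\bigr)^2\le\frac1{\mu^2}\left(\tr\Sigma+\frac{d\sigma^2}{P}\cdot\frac{G^2}{\eta^2}\right).
\end{equation}
To see that equality can hold, take $M=2d$ types with
\[
\W^0=(1-\eta)\I+\eta\one\one\tp/M,\qquad F_a(x;\xi)=\frac\mu2\|x\|^2+\langle g_a^*+\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\Sigma),
\]
where $g_a^*$ runs through the vectors $\pm Ge_c$. Then $H=\mu\I$, $\m h=\m g^*/\eta$ and $S=G^2\I/(d\mu^2\eta^2)$, which gives equality in (\ref{worst}).

For this template, the least favorable matrix (\ref{Q}) is $(1-\eta)\I+\eta\one\alpha\tp$. The weights are
\[
w_{ij}=\frac\eta n+\frac{1-\eta}{n_{a(i)}}\,1\{a(i)=a(j)\},
\]
and they are symmetric. So when $K/n\to0$, the right side of (\ref{worst}) cannot be improved even for algorithms that are promised an undirected network. In particular, the spectral gap stays in the leading term of the error of every algorithm. For $\eta=1$ all these instances have $\W=\J$, so on the complete graph the lower bound holds even when the network is known.

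\medskip
\textbf{Conclusion.} When rounds are far fewer than agents, noisy aggregation adds exactly $\sigma^2(\tr S^{1/2})^2/P$ to the centralized constant. When rounds are far more numerous, it adds nothing. MA-DSGT attains both limits, and linear algorithms lose a factor of order $n$. Three limitations remain. We do not determine the constant when $K/n$ tends to a positive finite limit. The lower bound uses dense networks with unknown weights and receiver noise, so it does not cover networks that are known to be sparse or that observe their links separately. Finally, the parameters of MA-DSGT are chosen for the asymptotic analysis, and we make no claim about its performance at moderate $K$.

\section*{Appendix A: Proofs of Lemmas \ref{lem:avg}--\ref{lem:opt}}

We work on $\mathcal E$ and use (\ref{scales}) throughout.

\medskip\noindent\textbf{A.1. Proof of Lemma \ref{lem:avg}}
\begin{proof}
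(i) Suppose $|\phi_b(u)|\le1/4$ and $|u'-u|<1/4$. Then $\phi_b(u)+u'-u$ lies in $(-1/2,1/2)$ and is congruent to $\phi_b(u')$ modulo one. So $\phi_b(u')-\phi_b(u)=u'-u$. Apply this with $u=v_{ic}/(8r)$ and $u'=v_{jc}/(8r)$, multiply by $w_{ij}$, and sum over $j$.

(ii) Put $r_t=r\beta^t$, and suppose that stage $t$ starts with oscillation at most $r_t$. While (i) applies, each call adds noise of oscillation at most $16r_t\ell\kappa/\sqrt T$. The $\ell$ calls of the stage add at most $r_t\beta/2$ in total. Hence the oscillation stays below $2r_t$, and (i) applies throughout the stage. By (\ref{mixing}), the stage ends with oscillation at most
\[
2\sqrt n(1-\eta)^\ell r_t+r_t\beta/2\le r_{t+1}.
\]
By induction, $\osc(\m u)\le r\beta^\ell$. Since $\W$ preserves the mean of the rows,
\[
\|\bar u-\bar v\|\le\sum_t8r_t\ell^2\kappa/\sqrt{nT}\le r\beta/(2\sqrt n).
\]
The claim follows because $\beta^\ell\le\beta/(2\sqrt n)$.
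\end{proof}

\noindent\textbf{A.2. Proof of Lemma \ref{lem:anchor}}
\begin{proof}
In Step 1 the rows of $\m x$ lie in $\mathcal B$, so the input of $\Avg$ is $\Oh(1)$. Lemma \ref{lem:avg} applies with $r=\ell$, and $\osc(\m x)$ is always negligible. The mean of the input is therefore $\bar x-\nabla f(\bar x)/L+\Oh(\beta)$.

The map $x\mapsto x-\nabla f(x)/L$ is a contraction with factor $1-\mu/L$. The projection $\Pi$ is nonexpansive and fixes $x^*$. So one iteration takes $\Delta=\max_i\|x_i-x^*\|$ to at most $(1-\mu/L)\Delta+\Oh(\ell\beta)$. After $\ell$ iterations, $\Delta=\Oh(\ell\beta)$.

In Step 2, row $j$ of the $c$-th input is
\[
\ell\bigl(\nabla f_j(a_j+e_c/\ell)-\nabla f_j(a_j)\bigr)+\Oh(\beta)=\nabla^2f_j(x^*)e_c+\Oh(1/\ell).
\]
These rows are $\Oh(1)$, and their mean is $He_c+\Oh(1/\ell)$. Lemma \ref{lem:avg} gives both claims about $\hat H_i$.
\end{proof}

\noindent\textbf{A.3. Proof of Lemma \ref{lem:track}}
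\begin{proof}
Lemma \ref{lem:avg} gives $\m u=(\I-\J)\m v+\Oh(\ell\beta)$. In part (a), a call of $\Mix$ to which Lemma \ref{lem:avg}(i) applies has error at most $8\ell^3\kappa/\sqrt T\le\beta$. So $|\m s|$ grows by $\Oh(1)$ in each iteration. By induction $|\m s|=\Oh(\ell)$, and Lemma \ref{lem:avg}(i) applies to every call. With (\ref{mixing}),
\begin{equation}\label{s}
\m s=\sum_{t<\ell}(\W^t-\J)\m v+\Oh(\ell^2\beta)=\mathcal H\m v+\Oh(\ell^2\beta).
\end{equation}

(i) Put $C=\m s\tp\m s/n$. The inputs in part (b) are $\Oh(\ell^2)$. Hence $\hat C_i=C+\Oh(\ell^3\beta)$, and $\hat C_i-\hat C_1$ is negligible. With Lemma \ref{lem:anchor} and (\ref{s}), this gives
\begin{equation}\label{Shat}
\hat S_i\succeq\hat H_i^{-1}C\hat H_i^{-1}+\I/(2\ell),\qquad\hat S_i=S(\m v)+o(1).
\end{equation}
Also $S(\m v)=\Oh(1)$, because $\|\mathcal H\m v\|^2/n\le|\m v|^2/\eta^2$. Positive matrix powers are uniformly continuous on bounded sets of positive semidefinite matrices. This proves (i).

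(ii) On bounded symmetric matrices with eigenvalues at least $1/(2\ell)$, the functions in (\ref{gain}) and their inverses have norms and Lipschitz constants $\ell^{\Oh(1)}$. So $D_i-D_1$ and $D_i^{-1}-D_1^{-1}$ are negligible. Moreover $\|D_j^{-1}s_j\|\le\ell^{\Oh(1)}$, so the projection in part (c) is inactive. By (\ref{Shat}),
\[
\frac1n\sum_j\|D_1^{-1}s_j\|^2=\tr\bigl(B_1^{-2}\hat H_1^{-1}C\hat H_1^{-1}\bigr)\le\tr\bigl(B_1^{-2}\hat S_1\bigr)=P'.
\]

(iii) Let $\boldsymbol\omega$ be the time average of the noise in part (c). Then $\m z=\W\m s+\boldsymbol\omega D_1\tp+\negl$, and so
\[
\m v+\m z-\m s=\m v-(\I-\W)\m s+\boldsymbol\omega D_1\tp+\negl .
\]
The mean of its rows is $\bar v+D_1\bar\omega+\negl$. By (\ref{s}) and $(\I-\W)\mathcal H=\I-\J$, the matrix itself equals $\J\m v+\Oh(\ell^2\beta)$. Its oscillation is therefore at most $\rho$, and Lemma \ref{lem:avg} gives (iii).
\end{proof}

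\noindent\textbf{A.4. Proof of Lemma \ref{lem:opt}}
\begin{proof}
By Lemma \ref{lem:anchor}, $e=\Oh(\ell\beta)$. Let $x^e$ solve $\nabla f(x^e)+e=0$. Then $\|x^e-x^*\|\le\|e\|/\mu$, so $x^e\in\mathcal B$. Since the Hessian is Lipschitz,
\[
x^e-x^*=-H^{-1}e+\Oh(\|e\|^2).
\]

Put $\Delta=\max_i\|x_i-x^e\|$. At the start of Step 5, $\Delta\le\ell^2\beta$ and $\osc(\m x)\le\ell\beta^\ell$. Suppose that both bounds hold before an iteration. Then $|\m x-\m a|=\Oh(\ell^2\beta)$, so the input of $\Avg$ has oscillation $\Oh(\ell^2\beta)\le\rho$. By (\ref{good}) and the definition of $e$, the mean of this input is
\[
\bar x-\bigl(\nabla f(\bar x)+e\bigr)/L+\Oh\bigl(\ell^2\beta\kappa/\sqrt{nT}\bigr)+\negl .
\]
By Lemma \ref{lem:avg}, the new iterate has oscillation at most $\rho\beta^\ell$, and the new value of $\Delta$ is at most
\[
(1-\mu/L)\Delta+\Oh(\rho\beta/\sqrt n).
\]
So both bounds persist. After $\ell$ iterations, $\Delta=\Oh(\rho\beta/\sqrt n)$.
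\end{proof}

\section*{Appendix B: Technical Results}

The first lemma follows from Burkholder's inequality \cite[Theorem 2.10]{HH} and Minkowski's inequality. The second is a form of the van Trees inequality \cite{GL}.

\begin{lem}\label{lem:burk}
For each $p\ge2$ there is a constant $c_p$ such that every finite real martingale difference sequence $(d_k)$ satisfies
\[
\Bigl\|\sum_kd_k\Bigr\|_{L^p}\le c_p\Bigl(\sum_k\|d_k\|_{L^p}^2\Bigr)^{1/2}.
\]
\end{lem}

\begin{lem}\label{lem:vt}
Let $p_\theta$, $\theta\in[-\Lambda,\Lambda]^d$, be positive probability densities that are continuously differentiable in $\theta$. Suppose that for every $\theta$ the score $\nabla_\theta\ln p_\theta$ has mean zero and second moment at most $I$. Let $\theta$ have the prior density $w(\theta)=\prod_c\Lambda^{-1}\cos^2(\pi\theta_c/(2\Lambda))$. Then every bounded statistic $Y$ and every matrix $\Gamma\in\R^{d\times d}$ satisfy
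\[
\E\|Y-\Gamma\theta\|^2\ge\frac{(\tr\Gamma)^2}{I+d\pi^2/\Lambda^2}.
\]
\end{lem}
\begin{proof}
The prior vanishes on the boundary. Integration by parts in $\theta$ gives
\[
\E\langle Y-\Gamma\theta,\nabla_\theta\ln(wp_\theta)\rangle=\tr\Gamma .
\]
The scores of $w$ and $p_\theta$ are orthogonal, and the score of $w$ has second moment $d\pi^2/\Lambda^2$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

\end{document}
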